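# Parallel Query Scheduling with Memory-Resident Results: Logarithmic Guarantees from a Small Memory Headroom

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bushy query plan, a hash table occupies memory from the start of its build to the end of its probe, including all the time that it spends waiting. Garofalakis and Ioannidis left open the problem of scheduling such plans with a performance guarantee. They also proposed that three numbers characterize response time: the critical path $D$, the average work $W$, and the memory-time volume $V$ per unit of memory.

We resolve both questions, to within logarithmic factors, for plans that leave some memory to spare. Consider $n$ tasks on a system with $d$ time-shared resources and a pooled memory of size $M$. If some sequential execution fits in memory $(1-\varepsilon)M$, our polynomial-time algorithm finds a schedule of length $D+dW+O(V\log n/(\varepsilon^2M))$. This is within $O(d+\varepsilon^{-2}\log n)$ of optimal.

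For small fixed $\varepsilon$, the three numbers can underestimate the optimum by $\Omega(d)$ and by $\Omega(\log n/\log\log n)$, so the analysis is nearly tight. With two space-shared resources and $\varepsilon=1/11$, the error can be $\Omega(n/\log n)$.

The guarantee extends to $P$ shared-nothing sites, with an extra factor $O(\log P)$ for fixed $\varepsilon$, when clones are small and can be placed freely. For pooled memory, we also give a dynamic-programming optimizer that uses memory $(1+\varepsilon)M$ and comes within $O(d+\varepsilon^{-2}\log n)$ of the best plan and schedule for memory $M$. Its running time is linear in the size of the optimizer's memo and, for fixed $\varepsilon$, quasi-polynomial in $n$.

## 1 Introduction

A parallel query optimizer must compare a great many plans by response time, and it cannot afford to schedule each one. It needs a few numbers that are easy to compute and that predict the length of the best schedule. When processors are the only resource, work and critical path suffice, by the theorems of Graham [Gra66] and Brent [Bre74].

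Garofalakis and Ioannidis [GI14] studied this question for systems with both *time-shared* (TS) resources, such as CPUs and disks, and *space-shared* (SS) resources, such as memory. They proved performance bounds for independent pipelines, and proposed adding the memory-time *volume* of a plan as a third parameter. For general plans, with blocking edges and execution dependencies, they gave a heuristic and left performance bounds open. The same gap exists in sparse matrix factorization, where task trees must also be scheduled under a memory limit [EMSV15, ABM17]. The known algorithms respect the limit, but we know of none with a ratio better than polynomial.

The difficulty is that an intermediate result holds memory while it waits. The usual argument for list scheduling says that a full resource is doing useful work. A full memory may be doing nothing.

**Example 1.1.** Suppose that a plan has many pipelines, each probing two hash tables of size $M/4$. A list scheduler may build one table for each of four different pipelines. Memory is then full, and no task can start. Running the pipelines one at a time needs only half of the memory. ∎

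Following a fixed sequential order avoids deadlock, but may forfeit nearly all parallelism. We show that a slightly larger memory is enough to recover it, up to a logarithmic factor.

**Our Contributions.** Let $S$ be the least memory in which a plan can be executed sequentially, and let $LB=\max\{D,W,V/M\}$.

1. *A work and critical path bound that includes memory.* If memory is pooled and $S\le(1-\varepsilon)M$, every bushy plan has a schedule of length at most
$$D+dW+\frac{16\lceil\log_2 4n\rceil}{\varepsilon^2}\cdot\frac VM ,$$
and it can be found in polynomial time (Theorem 4.1). A corresponding bound holds in the non-preemptive model of [EMSV15] (Corollary 4.2). With an additional factor $O(\log P)$, the result extends to shared-nothing systems with floating clones of bounded size, where each hash table partition stays at the site that built it (Theorem 4.3).

2. *The accuracy of the three parameters.* For fixed $\varepsilon\le1/20$, the optimum can exceed $LB$ by $\Omega(\log n/\log\log n)$. The dependence on $d$ and the factor $\varepsilon^{-2}$ are each necessary as well (Theorem 5.1). With a second SS resource, the gap can be almost linear in $n$ (Theorem 5.2).

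3. *One-phase optimization with a guarantee.* For pooled memory, a dynamic program chooses the plan, the memory allotments of its operators and the schedule together. It uses $1+\varepsilon$ times the memory of the optimum and has ratio $O(d+\varepsilon^{-2}\log n)$. For fixed $\varepsilon$, its cost per memo entry is quasi-polynomial in $n$ (Theorem 6.2).

**Roadmap.** Section 2 defines the problem, and Section 3 develops our accounting of resident memory. Section 4 gives the scheduling algorithms, Section 5 the lower bounds, and Section 6 the optimizer. Sections 7 and 8 discuss related work and open questions. All proofs are in Appendix A.

## 2 Problem Formulation

### 2.1 System and Query Plan Model

**Query Plan Model.** A plan is a rooted tree of $n\ge2$ *tasks*. A task is a pipeline of operators, and it can start only after all its children have ended. Task $v$ has:

- a stand-alone execution time $t_v>0$;
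- a $d$-dimensional work vector $\overline W_v\ge0$;
- *scratch* memory $a_v\ge0$, held from the start of $v$ to its end;
- a *result* of size $r_v\ge0$, held from the start of $v$ to the end of its parent.

The root has result size $0$. The *footprint* of $v$ is $m_v=a_v+r_v+\sum_{c\text{ child of }v}r_c$. A hash table is thus the result of the pipeline that builds it. The heuristic of [GI14] runs the builds together and the probe directly after them. We also allow the tables to wait in memory.

**System Architecture.** A *schedule* gives each task an interval $[s_v,e_v)$, and a speed $x_v(t)\in[0,1]$ on that interval with $\int x_v=t_v$. In the *pooled model*, the memory in use never exceeds $M$, and
$$\sum_v x_v(t)\,W_v[k]/t_v\le P$$
for each time $t$ and TS resource $k$. This describes a shared-memory machine. It is also a relaxation of a shared-nothing machine with $P$ sites, to which we return in Section 4.3.

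We use the following parameters.

| Symbol | Meaning |
|---|---|
| $D$ | largest sum of the times $t_v$ on a root-to-leaf path |
| $W$ | average work, $\max_k\sum_vW_v[k]/P$ |
| $W_\Sigma$ | $\sum_k\sum_vW_v[k]/P$, which is at most $dW$ |
| $V$ | volume, $\sum_v m_vt_v$ |
| $S$ | least peak memory of an execution of one task at a time |
| $\Lambda$ | $\lceil\log_2 4n\rceil$ |

The volume includes no waiting time, so it depends only on the plan. We use one external result: an order of the tasks with peak memory $S$ can be computed in polynomial time (Liu [Liu87]).

**Lemma 2.1.** If a schedule exists, then $S\le M$. Every schedule has response time at least $LB=\max\{D,W,V/M\}$. ∎

These lower bounds are known [GI14, EMSV15].

### 2.2 Problem Statement and Overview of Approach

> **Given:** A plan and a system with *headroom* $\varepsilon\in(0,1)$, that is, with $S\le(1-\varepsilon)M$.
>
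> **Find:** A schedule of minimum response time.

We construct the schedule backwards in time, in three steps.

1. Rearrange an optimal sequential order so that its memory behaves like a stack that respects the plan tree. This divides memory into nested *items*.
2. Arrange the items in a balanced hierarchy of *regions*.
3. Always work on the smallest region that holds at least $\mu$ memory, for a suitable threshold $\mu$.

Under this rule, the memory in use stays close to that of a single stack. Moreover, time passes only when the critical path shrinks or when at least $\mu$ memory is doing useful work.

### 2.3 Assumptions

**A.1 Ideal Time-Sharing.** As in [GI14], sharing a TS resource has no overhead, and a task uses it uniformly as it progresses.

**A.2 Known Demands.** All times and sizes are known at optimization time.

**A.3 No Eviction.** The scheduler never evicts or recomputes a result. A planned materialization on disk is a result of size $0$, with its I/O included in the work vectors. Allocations need not be contiguous.

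## 3 Quantifying Resident Memory

### 3.1 Reversing Time

The *token tree* has two nodes for each task $v$. Node $v^\circ$ stands for the waiting result, and has weight $w(v^\circ)=r_v$ and delay $0$. Its only child $v^\bullet$ stands for the running task, and has weight $m_v$ and delay $t_v$. The children of $v^\bullet$ are the nodes $c^\circ$ for the children $c$ of $v$.

Initially there is one token, on the root. *Firing* a token removes it and puts a token on each child. A token is *ripe* once it has been present for the delay of its node. If only ripe tokens are fired, the process is a schedule seen backwards, and the total token weight is the memory in use.

Firing $x$ changes that weight by
$$\delta(x)=\sum_{y\text{ child of }x}w(y)-w(x).$$
A *firing order* lists all $2n$ nodes, with parents before children. Its *peak* is the largest sum of $\delta$ over a prefix. Reversing Liu's order, and replacing each $v$ by $v^\circ v^\bullet$, gives a firing order of peak $S$.

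A *run* is a sequence of consecutive entries of an order. For a node $x$ with $\delta(x)>0$, let $B(x)$ be the shortest run that starts at $x$ and has $\delta$-sum at most $0$. It exists because the final token weight is $0$.

**Lemma 3.1.** Any firing order can be rearranged in polynomial time, without raising its peak, so that each $B(x)$ lies in the subtree of $x$. ∎

From now on, $\sigma$ denotes such an order with peak at most $S$.

### 3.2 Dividing Memory into Items

Replay $\sigma$ against a stack. A node with $\delta>0$ pushes $\delta$ units of memory, and a node with $\delta<0$ pops $-\delta$ units. An *item* consists of all the units that are pushed by one node, its *opener*, and popped by one node, its *closer*. Its *size* is the amount of these units, and its *span* is the run of $\sigma$ from opener to closer.

By the stack discipline, any two spans are disjoint or nested. We say that item $i$ is *inside* item $i'$, or that $i'$ *contains* $i$, if the span of $i$ is a subset of the span of $i'$. This includes the case $i=i'$.

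**Example 3.1.** Let a root $u$ of footprint $5$ have two leaves $c$ and $f$, each with footprint $3$ and result size $2$. The order $u^\circ u^\bullet c^\circ c^\bullet f^\circ f^\bullet$ has changes $+5,-1,+1,-3,+1,-3$. Node $u^\circ$ opens three nested items, of sizes $1,2,2$, closed by $u^\bullet,c^\bullet,f^\bullet$. Each leaf has one more item, of size $1$. ∎

Items are defined from $\sigma$, but they account for memory under every firing order. Call an item *open* if its opener has fired and its closer has not.

**Lemma 3.2.**

(a) There are at most $2n$ items. Any chain of nested items has total size at most $S$.

(b) The span of an item $i$ is a connected subtree of the token tree, rooted at its opener. Any item opened by another node of this span is inside $i$.

(c) An open item has exactly one token on the path from its opener to its closer; we say that it *sits on* that token. The items that sit on a token $z$ have total size $w(z)$. ∎

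In particular, the total token weight always equals the total size of the open items.

### 3.3 A Hierarchy of Regions

Fix $\beta>0$. A *family* is a set $F$ of items that includes every item inside any of its members. The *depth* of $i\in F$ is the total size of the members of $F$ that contain $i$. Let $h(F)$ be the largest depth. Starting with the family of all items, we decompose each nonempty family $F$ as follows.

1. Call $i\in F$ *major* if more than $|F|/2$ items are inside it. The major items form a chain.
2. Put a major item in *band* $\lfloor\text{depth}/\beta\rfloor$. Put any other item in the band of the innermost major item that contains it, or in band $0$ if there is none.
3. Let $R_j(F)$ be the set of items in bands $j$ and higher. Thus $R_0(F)=F$.
4. In each band, take each outermost non-major item together with all the items inside it. These sets have at most $|F|/2$ members each. Merge two of them as long as their union has at most $|F|/2$ members. At most three sets remain in each band, since four would have more than $|F|$ members in all. Call them *groups*, and decompose each group recursively.

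The *regions* are all the nonempty sets $R_j(F)$ that arise. Each region is a family, and any two regions are disjoint or nested. Step 2 gives
$$h(G)\le h(F)-j\beta\qquad\text{for each group $G$ in band $j$ of $F$.}\tag{1}$$

Fix $\mu>0$, and call a region *loaded* if its open items have total size at least $\mu$.

**Lemma 3.3.** If no two disjoint regions are both loaded, then the open items have total size at most
$$(1+3\mu/\beta)\,S+(\beta+4\mu)\Lambda .\qquad∎$$

## 4 The Query Scheduling Algorithms

### 4.1 Scheduling with Pooled Resources

Algorithm StackSched maintains the hypothesis of Lemma 3.3. Steps 1–3 ignore the TS resources and produce an *ideal schedule*, in which every task runs at full speed. Step 4 accounts for the TS resources.

> **Algorithm StackSched**
>
> **Input:** A plan with $S\le(1-\varepsilon)M$.
>
> **Output:** A schedule in the pooled model.
>
> 1. Set $\beta=\varepsilon M/(2\Lambda)$ and $\mu=\varepsilon^2M/(16\Lambda)$. Compute $\sigma$, the items and the regions. Put a token on the root at time $0$.
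> 2. While tokens remain:
>    - 2.1. If some region is loaded, take the smallest loaded region, and let $Z$ be the set of tokens on which its open items sit. Otherwise, let $Z$ be the set of all tokens.
>    - 2.2. If a token of $Z$ is ripe, fire it. Otherwise, advance the clock until another token becomes ripe.
> 3. Let $T_0$ be the final time. If $v^\bullet$ fired at time $\varphi$, run $v$ at full speed from time $T_0-\varphi$.
> 4. Wherever a TS resource is overloaded, slow the whole schedule down by the largest overload factor.

**Theorem 4.1.** If $S\le(1-\varepsilon)M$, then StackSched runs in polynomial time and produces a schedule in the pooled model with response time at most
$$D+W_\Sigma+\frac{16\Lambda}{\varepsilon^2}\cdot\frac VM\;\le\;\Big(1+d+\frac{16\Lambda}{\varepsilon^2}\Big)\,LB .$$
Its ideal schedule respects the memory limit and has length at most $T_0\le D+16\Lambda V/(\varepsilon^2M)$. ∎

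The headroom assumption can be exchanged for extra memory. By Lemma 2.1, any plan that is feasible in memory $M$ has headroom $\varepsilon/2$ in memory $(1+\varepsilon)M$. With that memory, StackSched is within $O(d+\varepsilon^{-2}\log n)$ of the optimum for $M$.

### 4.2 Scheduling Without Time-Sharing

In the model of [EMSV15], there are $p$ processors and a shared memory. Task $v$ occupies one processor for time $t_v$, without interruption.

**Corollary 4.2.** In this model, if $S\le(1-\varepsilon)M$, a schedule of length at most
$$D+\frac1p\sum_vt_v+\frac{16\Lambda}{\varepsilon^2}\cdot\frac VM$$
can be found in polynomial time. Its performance ratio is $O(\varepsilon^{-2}\log n)$ for every $p$. ∎

### 4.3 Mapping Clones to Sites

Now let there be $P$ sites. Each has memory $1$ and $d$ TS resources of unit rate, so $M=P$. The scratch and the result of each task are divided among given *clones*, each of size at most $\lambda<1$.

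A scratch clone works for its own task. A result clone works first for its own task and then for the parent, as a hash table partition is first built and then probed. A result clone of size $0$ represents a disk-materialization dependency. The work vector $\overline W_{c,v}$ of clone $c$ in task $v$ has components at most $t_v$, and $\sum_c\overline W_{c,v}=\overline W_v$.

All clones are *floating*, meaning that the scheduler chooses their sites. A clone never moves. All the clones that work for a task advance at the common speed $x_v(t)$, and capacities apply to each site separately.

**Theorem 4.3.** If $0<\varepsilon<1/2$ and $S\le(1-2\varepsilon)(1-\lambda)P$, then a placement and a schedule with response time at most
$$(1+\ln P)\Big(D+\frac{32\Lambda}{\varepsilon^2(1-\lambda)}\cdot\frac VP\Big)+\frac{2W_\Sigma}{\varepsilon}$$
can be found in time polynomial in $P$ and the input size. For fixed $\varepsilon$ and $\lambda$, the performance ratio is $O(d+\log n\cdot\log 2P)$. ∎

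## 5 Accuracy of the Three Parameters

Theorem 4.1 bounds the error of $LB$ as an estimate of the optimal response time $OPT$. We now show that each of its three sources of error is real. The bounds are for the pooled model, so no placement of clones can avoid them.

**Theorem 5.1.** For every $0<\varepsilon\le1/20$, there are instances with headroom $\varepsilon$ for which $OPT/LB$ is:

(a) $\Omega\big(\varepsilon^{-1}\log n/\log\log n\big)$, with $n$ arbitrarily large;

(b) $\Omega(\varepsilon^{-2})$, with $n=O(\varepsilon^{-2})$;

(c) $\Omega(d)$, with $n=O(d^2)$, for any $d\ge2$. ∎

By part (b), the error can be linear in $n$ when there is almost no headroom. A cost model therefore needs $S$ as a fourth parameter.

The framework of [GI14] allows several SS resources. Sizes are then vectors, and the volume term of $LB$ is the largest over these resources. A small headroom no longer suffices.

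**Theorem 5.2.** With two SS resources, there are arbitrarily large plans that have a sequential execution within $10/11$ of each capacity, and yet satisfy $OPT/LB=\Omega(n/\log n)$. ∎

The two resources can be read as the memories of two sites, with every clone's site fixed in advance. The freedom of placement in Theorem 4.3 is therefore essential.

## 6 Parallel Query Optimization

We represent the search space by a *memo*, an acyclic collection of classes of equivalent subplans. Each class has a list of *alternatives*. An alternative is a physical operator with at most two input classes. It has a positive time, a work vector and a scratch size, and its output is either pipelined or blocking with a given result size. All these numbers are integers. The operators of the top class are blocking, with result size $0$.

A plan is obtained by choosing alternatives recursively from the top class. A task consists of a blocking operator and all the operators that reach it through pipelined outputs. Its time is the maximum of their times, and its work and scratch are the sums of theirs.

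Different memory allotments for an operator, each with its own time and work, are simply different alternatives. The model thus covers the malleable operators of [GI14] when allotments come from an explicit list.

The parameters $D$, $W_\Sigma$ and $V$ are easy to maintain bottom-up. The obstacle is $S$, because an optimal sequential order may switch between subplans many times. Our hierarchy shows that few switches are needed.

**Lemma 6.1.** Fix an order on the children of every task, and let $\beta>0$. There is a sequential order with peak at most $S+\beta\Lambda$ in which the subtrees of any set of consecutive siblings together occupy at most $S/\beta+\Lambda+1$ runs. ∎

A subplan can therefore be summarized by $O(\varepsilon^{-1}\log n)$ numbers.

**Theorem 6.2.** Consider the pooled model and a memo with $K$ alternatives, whose plans have at most $n$ operators. Suppose that some plan is feasible in memory $M$. Let $OPT^*$ be the least response time over all plans and schedules for that memory.

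For $0<\varepsilon\le1$, one can find a plan and a schedule that use memory at most $(1+\varepsilon)M$ and have response time $O(d+\varepsilon^{-2}\log n)\cdot OPT^*$. The running time is $K\cdot(n/\varepsilon)^{O(\varepsilon^{-1}\log n)}$, times a polynomial in $d$ and the bit length of the numbers. ∎

For exhaustive bushy join enumeration, $K$ is exponential in the number of relations. For fixed $\varepsilon$, the guarantee then leaves the base of that exponential unchanged.

## 7 Related Work

Ganguly, Hasan and Krishnamurthy [GHK92] introduced dynamic programming over partial orders for response time. Ganguly, Goel and Silberschatz [GGS96] proposed work and critical path as a cost model. Garofalakis and Ioannidis [GI14] added volume, a bound that goes back to Garey and Graham [GG75]. For independent pipelines and one SS resource, they proved a ratio of $O(d^2/(1-\lambda))$. Classical resource-constrained scheduling [GG75, CM96] allows precedence constraints, but a job there releases its resources when it ends.

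The closest work is that of Eyraud-Dubois, Marchal, Sinnen and Vivien [EMSV15], whose memory model is ours. They prove NP-completeness and the volume lower bound, and give heuristics that respect a memory limit. They also show that no schedule can in general approximate both the minimum memory and the *unconstrained* makespan within constant factors. This is consistent with our results, which compare with the best makespan under the memory limit. Later algorithms for trees and task graphs [ABM17, MNSV18, LXF+26] guarantee that their schedules fit in memory, and evaluate makespan experimentally. Sequential traversals with two kinds of memory are studied in [HMR13].

For multithreaded programs, there are schedulers that achieve near-optimal time on $p$ processors and use whatever memory this takes. Their bounds are $pS$ for strict computations [BL98], and $S+O(pD)$ for unit-time tasks with bounded allocations [BGM99]. We instead fix the memory just above $S$ and bound the time.

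Several of our tools are borrowed. Lemma 3.1 is a form of the segment exchange argument from sequential memory minimization [Liu87, KLMU18, JPS+23], where node splitting and time reversal are also standard. The major items form a heavy path in the sense of [ST83]. The proof of Theorem 4.3 uses the exponential potential method of on-line load balancing [AAF+97]. The optimizer combines rounded cost vectors, as in [TK14], with short memory profiles reminiscent of [BK96]. To our knowledge, the hierarchy of stack items and the scheduling rule based on it are new.

## 8 Conclusions

With one pooled memory and a constant fraction of headroom, critical path, work and volume determine the response time of every bushy plan within a factor $O(d+\log n)$. For small headroom this is tight up to a factor $O(\log\log n)$. The estimate can fail by a polynomial factor when the headroom vanishes or when a second SS resource is present.

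Some gaps remain. We have not closed the $\log\log n$ gap, and we do not know whether $\log n$ and $\varepsilon^{-2}$ must multiply. The factor $\log P$ in Theorem 4.3 may be unnecessary. Finally, our lower bounds concern the three-parameter estimate. They do not rule out a constant-factor algorithm based on a stronger lower bound.

## A Proofs of Theoretical Results

**Proof of Lemma 2.1:** Task $v$ is active for at least $t_v$ time, and tasks that are active together have disjoint footprints. This gives the bounds $D$ and $V/M$. Integrating the TS constraints gives $W$.

Now execute the tasks one at a time, in order of their start times. While $v$ runs, memory holds its scratch and the results of the tasks that come no later than $v$ and whose parents come no earlier than $v$. The given schedule holds all of these at time $s_v$. Hence $S\le M$. ∎

**Proof of Lemma 3.1:** Treat the nodes $x$ with $\delta(x)>0$ one at a time, descendants before ancestors. Restrict the current order to the subtree of $x$, and let $E$ be the shortest nonempty prefix of this restriction with sum at most $0$. It exists, because $\delta$ sums to $-w(x)$ over the subtree. Every nonempty proper prefix of $E$ has positive sum.

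Let $J$ be the run from $x$ to the last node of $E$, and let $Q$ be the sequence $J$ with $E$ removed. Write $Q=Q'Q''$, where $Q'$ is a prefix of minimum sum, possibly empty. Replace $J$ by $Q'EQ''$. No node of $Q$ is an ancestor or descendant of a node of $E$, so this is a firing order. In it, $B(x)=E$.

The token weight just after any node does not increase:

- A node of $Q$ used to follow a prefix of $E$ with positive sum. It now follows none or all of $E$.
- A node of $E$ used to follow some prefix of $Q$. It now follows one of minimum sum.

It remains to show that $B(y)$ stays a run for every node $y$ treated earlier. Such a $y$ is not an ancestor of $x$.

- If $y\notin J$, then $B(y)$ is disjoint from $J$, since it does not contain $x$.
- If $y\in E$, then $B(y)\subseteq E$. Otherwise $E$ would consist of a nonempty proper prefix of $E$ followed by a nonempty proper prefix of $B(y)$, and would have positive sum.
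- If $y\in Q$, then $B(y)$ avoids the subtree of $x$, so it is a run of $Q$. Its nonempty proper prefixes have positive sums, so the minimum prefix $Q'$ does not split it. ∎

**Proof of Lemma 3.2:** (a) Each item is either the last one popped by its closer or the last one left of its opener. No node is both an opener and a closer, so there are at most $2n$ items. The items of a chain are all on the stack just after the innermost one is pushed, so their total size is at most $S$.

(b) Let $x$ be the opener of $i$. All units pushed by $x$ are popped by the end of $B(x)$, so the span lies in the subtree of $x$. It is a run that starts at $x$, and parents precede children. Hence it contains the path from $x$ to each of its nodes. An item opened later in the span lies above $i$ on the stack, and so is popped no later than $i$.

(c) The token is on the first unfired node of the path. The items that sit on $z$ are exactly those closed in the subtree of $z$ and opened outside it. Every item opened in that subtree is also closed there. The required total is therefore the negative of the sum of $\delta$ over the subtree, which is $w(z)$. ∎

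**Proof of Lemma 3.3:** Put $\alpha=1+3\mu/\beta$, and let $o(F)$ be the total size of the open items of $F$. We show by induction on $|F|$ that every family in the decomposition satisfies
$$o(F)\le\alpha\,h(F)+(\beta+4\mu)\log_2(2|F|).\tag{2}$$
The lemma follows, since the family of all items has $h(F)\le S$ and $|F|\le2n$.

If $F$ is not loaded, then $o(F)<\mu$ and (2) holds. Otherwise, let $j$ be the largest index for which $R_j(F)$ is loaded. Then $j\beta\le h(F)$. We divide $F$ into four parts.

- The major items in bands $0,\dots,j$ have total size at most $\min\{h(F),(j+1)\beta\}$.
- The groups in bands below $j$ are regions disjoint from $R_j(F)$. They are not loaded, so they contribute at most $3j\mu$.
- The set $R_{j+1}(F)$ contributes less than $\mu$.
- There are at most three groups in band $j$, and at most one of them is loaded.

If no group in band $j$ is loaded, then $o(F)\le h(F)+3j\mu+4\mu\le\alpha h(F)+4\mu$, which gives (2). If group $G$ is loaded, then
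$$o(F)\le(j+1)\beta+3j\mu+3\mu+o(G)=\alpha j\beta+\beta+3\mu+o(G).$$
By induction, by (1), and because $|G|\le|F|/2$,
$$o(G)\le\alpha\,(h(F)-j\beta)+(\beta+4\mu)\big(\log_2(2|F|)-1\big).$$
Together these give (2). ∎

**Proof of Theorem 4.1:** *The invariant.* We claim that the loaded regions, if there are any, always have an item in common. They then form a chain, so Step 2.1 is well defined.

Loads rise only when a firing opens items. Let $z$ be such a firing. The items opened by $z$ are nested; let $i^*$ be the innermost one. A region that becomes loaded includes an item opened by $z$. Being a family, it includes $i^*$.

Suppose that some regions were loaded before the firing. Then an open item $i$ of the smallest one sat on $z$. By Lemma 3.2(b), $i^*$ is inside $i$. So $i^*$ also belongs to every region that was already loaded. This proves the claim.

*Memory.* We have $3\mu/\beta=3\varepsilon/8$. By Lemmas 3.2(c) and 3.3, the token weight never exceeds
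$$\Big[\Big(1+\frac{3\varepsilon}8\Big)(1-\varepsilon)+\frac\varepsilon2+\frac{\varepsilon^2}4\Big]M=\Big(1-\frac\varepsilon8-\frac{\varepsilon^2}8\Big)M .$$

*Time.* Suppose that the clock advances while some region is loaded. Then open items of total size at least $\mu$ sit on unripe tokens, so the unripe tokens weigh at least $\mu$. The integral of the unripe weight over the whole process is $\sum_vm_vt_v=V$. Such periods therefore last at most $V/\mu$ in total.

If the clock advances while no region is loaded, then all tokens are unripe. Consider the largest remaining delay along a path from a token to a leaf. It starts at $D$, never increases, and falls at unit rate during these periods. Hence
$$T_0\le D+V/\mu=D+16\Lambda V/(\varepsilon^2M).$$

*Reversal.* Reflect time about $T_0$, and let $v$ be active while $v^\bullet$ holds a token. This interval has length at least $t_v$, and it follows the intervals of the children of $v$. The memory in use consists of the footprints of the active tasks and the waiting results. Between events it therefore equals the token weight. Ending each task $t_v$ after its start only releases memory earlier, and gives the ideal schedule.

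*Time-sharing.* Step 4 stretches the instant $t$ by the factor
$$\kappa(t)=\max\Big\{1,\ \max_k\sum_{v\text{ active at }t}\frac{W_v[k]}{P\,t_v}\Big\}.$$
This satisfies the TS constraints and preserves the sequence of memory states. The new length is at most $\int_0^{T_0}\kappa\le T_0+W_\Sigma$.

Each iteration of Step 2 fires or ripens a token, and there are $O(n)$ distinct regions. The running time is therefore polynomial. ∎

**Proof of Corollary 4.2:** Let $[s_v,e_v)$ be the intervals of the ideal schedule, and list the tasks by $s_v$. Start $v$ as soon as three conditions hold:

1. all earlier tasks of the list have started;
2. all tasks $u$ with $e_u\le s_v$ have ended;
3. a processor is free.

The second condition enforces precedence. When $v$ starts, everything in memory is also in memory at time $s_v$ of the ideal schedule. Memory grows only when a task starts, so the limit is respected.

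All processors are busy for a total time of at most $\sum_vt_v/p$. Consider a clock that stops during these periods. We claim that each $v$ starts by time $s_v$ on this clock. By induction along the list, the first two conditions hold by that time, and waiting for a processor takes no time on the clock. So every task ends by time $T_0$ on this clock. ∎

**Proof of Theorem 4.3:** Let $M'=(1-\varepsilon)(1-\lambda)P$. Then $S\le(1-\varepsilon)M'$. Take the ideal schedule for memory $M'$, for which $T_0\le D+32\Lambda V/(\varepsilon^2(1-\lambda)P)$.

Place the clones in order of their allocation times. At each such time, at most $(1-\varepsilon)P$ sites hold more than $1-\lambda$ memory. So at least $\varepsilon P$ sites have room for the new clone. Any sequence of choices among such sites respects the memory limits.

Let $\rho_c(t)=\max_kW_{c,v}[k]/t_v$ while clone $c$ works for task $v$, and let $\rho_c(t)=0$ otherwise. Then $\rho_c\le1$ and $\sum_c\int\rho_c\le PW_\Sigma$. Let $L_j(t)$ be the sum of $\rho_c(t)$ over the clones placed at site $j$ so far. Define
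$$\Phi=\int_0^{T_0}\ln\sum_je^{L_j(t)}\,dt,\qquad\pi_j(t)=\frac{e^{L_j(t)}}{\sum_ie^{L_i(t)}} .$$
Placing $c$ at site $j$ increases $\Phi$ by
$$\int\ln\big(1+(e^{\rho_c}-1)\pi_j\big)\le(e-1)\int\rho_c\pi_j .$$
Since $\sum_j\pi_j=1$, some site with room gives an increase of at most $(e-1)\int\rho_c/(\varepsilon P)$. Computing with polynomial precision, we find one that gives at most $2\int\rho_c/(\varepsilon P)$, and we place $c$ there. At the end,
$$\int\max_jL_j\le\Phi\le T_0\ln P+2W_\Sigma/\varepsilon .$$
Stretch each instant $t$ by $\max\{1,\max_jL_j(t)\}$. This satisfies the TS constraints of every site, and gives length at most $T_0+\Phi$. ∎

**Conventions for the Lower Bounds.** An *instant* task has no work, and a positive time so small that its contribution to $D$ and $V$ can be ignored. Scratch sizes are $0$ unless a footprint is specified. Work is $0$ except in Theorem 5.1(c). When there is no work, we may assume that all tasks run at full speed, since ending a task earlier only releases memory. Each construction has chains of tasks, called *spines*, with subtrees attached to them, called *legs*.

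**Proof of Theorem 5.1(a):** Take an integer $L\ge1/\varepsilon$, and put
$$H=L/16,\qquad M=H/\varepsilon,\qquad B=M-H-L,\qquad b=\lceil LM\rceil,\qquad N=(2b)^{L+1}.$$
Note that $L\ge20$ and $B\ge3$.

Let $G_0$ be one instant task, a *leaf*, with footprint $B$ and result size $1$. For $1\le j\le L$, the tree $G_j$ has a *level-$j$ spine* of $2b+1$ tasks, each with result size $1$. The middle task, the *pause*, has time $(2b)^j$. Each of the others is instant and has a copy of $G_{j-1}$ as a leg. The whole plan is a chain of $2b$ instant tasks with result size $0$, each consuming a copy of $G_L$.

Executing each leg just before its consumer gives $S\le B+L=(1-\varepsilon)M$. The pauses of each level have total time $N$, and each has footprint $2$. Thus $V/M=2LN/M=32\varepsilon N$. Also $D\le N/b\le\varepsilon N$, so $LB=O(\varepsilon N)$. Since $n=\Theta(N)$ and $L\le b\le L^3$, we have $L=\Theta(\log n/\log\log n)$. It therefore suffices to show that every schedule has length $\Omega(LN)$.

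A spine is *live* from the start of its first task until its last result is released. A leg is *pending* from the time that its first task starts until its result is released. Each live spine and each pending leg holds at least one unit of memory. In particular, at most $M$ copies of $G_{j-1}$ are pending at any time.

For a leaf $z$, let $c_j(z)$ be the number of level-$j$ spines that are live when $z$ starts. The memory limit gives
$$\sum_{j=1}^Lc_j(z)\le M-B=L+H.\tag{3}$$

*Most spines are sometimes alone.* Call a level-$j$ spine *good* if it is the only live spine of its level at some moment before its pause, and again at some moment after it. Otherwise call it *bad*. Let $g_j$ be the fraction of level-$j$ spines that are bad.

At most $M$ legs of a spine have begun when it becomes live. All leaves of its other legs start while it is live, and so have $c_j\ge1$. At least $b-M$ of these legs run entirely before the pause. Likewise, at most $M$ of its last $b$ legs have begun when the pause ends, so at least $b-M$ legs run entirely after the pause. A bad spine therefore has at least $b-M$ legs in which every leaf has $c_j\ge2$.

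It follows that the average of $c_j$ over all leaves is at least
$$1-\frac M{2b}+g_j\,\frac{b-M}{2b}\ \ge\ 1-\frac1{32}+\frac{15}{32}\,g_j .$$
Combining this with (3) gives $\sum_jg_j\le L/5$.

*Most pauses are isolated.* Call a pause *isolated* if no other spine of its level is live during it. For each good spine, choose two moments as in the definition, and call the interval between them its *window*. Windows of the same level are disjoint, since neither can contain an endpoint of the other.

Suppose that another spine of the same level is live during the pause of a good spine. Then its whole live interval lies in that window. It is therefore bad, and it lies in no other window. So at least a fraction $1-2g_j$ of the level-$j$ pauses are isolated.

*Isolated pauses overlap little.* During an isolated level-$j$ pause, no other task of a level-$j$ spine runs. Every copy of $G_{j-1}$ that runs a task during the pause is therefore still pending at its end, and there are at most $M$ such copies. Their pauses have total time at most $ML(2b)^{j-1}\le(2b)^j/2$.

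For at least half of its duration, an isolated level-$j$ pause is thus the only running pause of level at most $j$. These portions of time are disjoint for different isolated pauses. The schedule has length at least
$$\sum_{j=1}^L(1-2g_j)\,\frac N2\ \ge\ \frac3{10}\,LN.\qquad∎$$

**Proof of Theorem 5.1(b):** Put $M=1$, $q=\lfloor1/(8\varepsilon)\rfloor\ge2$ and $\eta=2\varepsilon/q$. Let $y_i=2\varepsilon(q-i+1)$ for $1\le i\le q+1$, so that $y_i\le1/4$.

A gadget has a spine of instant tasks $u_0,\dots,u_q$, in execution order. Task $u_{i-1}$ has result size $y_i$, and $u_0$ has footprint $1-\varepsilon$. For $1\le i\le q$, task $u_i$ has a leg of two tasks, each with result size $\eta$. The first is an instant *test* of footprint $1-\varepsilon-y_i$, and the second takes unit time. The plan consists of $q$ gadgets under an instant root.

Executing the gadgets in turn, with leg $i$ between $u_{i-1}$ and $u_i$, gives $S\le1-\varepsilon$. Also $D=1$ and $V=2\eta q^2\le1/2$, so $LB=O(1)$.

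When $u_0$ starts, at most $\varepsilon/\eta=q/2$ legs of its gadget have begun. Call the other legs *late*. From the start of $u_0$ to the end of $u_{i-1}$, the spine holds more than $y_i+\varepsilon$, which leaves no room for test $i$. So a late leg $i$ runs entirely between $u_{i-1}$ and $u_i$. Late legs of the same gadget therefore do not overlap.

Suppose that late legs of two different gadgets overlap. When the later of their tests starts, that test and its own spine hold $1-\varepsilon$, and the other spine holds at least $2\varepsilon$. This exceeds $M$. Hence all late legs run at disjoint times, and $OPT\ge q^2/2$. ∎

**Proof of Theorem 5.1(c):** Let $M=d$. Take a spine of instant tasks with result size $0$, divided into $d$ phases of $2d$ tasks each. Every task of phase $k$ consumes one leaf with unit time, result size $1$, and work $P$ on resource $k$ only. Then $S=1$, $D=1$ and $W=V/M=2d$.

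When the spine completes phase $k-1$ (at time $0$, if $k=1$), at most $d$ leaves of phase $k$ have begun. The others need at least $d$ time units of resource $k$ before phase $k$ can end. Hence $OPT\ge d^2$. ∎

**Proof of Theorem 5.2:** Let both capacities be $11/2$. Call the vectors $(2,0)$, $(1,1)$ and $(0,2)$ *letters*. Choose $N=2^\ell$ distinct words $\omega_1,\dots,\omega_N$ of length $\ell$ in which adjacent letters differ. Put $\eta=1/N$.

The spine has $N\ell+1$ instant tasks. The results of the first $N\ell$ spell $\omega_1\cdots\omega_N$, and the last task is the root. The task that produces the first letter of $\omega_i$ is *barrier* $i$, and the root is barrier $N+1$. Every barrier has footprint $(5,5)$.

Leg $i$ is a chain of $\ell$ instant tests followed by a unit-time task, and it is consumed by barrier $i+1$. The $k$-th test has footprint $(5,5)-\omega_i[k]$. The last test and the unit-time task have result $(\eta,\eta)$, and the other tests have result $(1,1)$.

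Run the $k$-th test of leg $i$ just after the spine produces the $k$-th letter of $\omega_i$, and run the unit-time task just before barrier $i+1$. This sequential execution uses at most $(5,5)$. Moreover, $D=1$ and each resource has volume $2$, so $LB=O(1)$.

Now consider any schedule. When barrier $1$ starts, at most $N/2$ legs have begun, since each holds at least $\eta$. Let $i$ be any other leg. From the start of its first test to the end of its last, it holds at least $(1,1)$, so no barrier runs. All its tests therefore lie between two consecutive barriers, say $j$ and $j+1$.

During its $k$-th test, the spine holds at most $\omega_i[k]+(1/2,1/2)$. The spine always holds at least one letter, so it holds exactly the letter $\omega_i[k]$. Adjacent letters differ, so $\omega_i$ is a subsequence of $\omega_j$. The words have the same length, and thus $j=i$.

The unit-time task of leg $i$ therefore runs between barriers $i$ and $i+1$. Hence $OPT\ge N/2$, while $n=\Theta(N\log N)$. ∎

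**Proof of Lemma 6.1:** Use the decomposition of Section 3.3. A *layer* is the set of major items in one band of one family, if that set is nonempty. Its *head* is its outermost item. Every item belongs to exactly one layer.

Consider a chain of nested heads, with innermost member $i$. Item $i$ belongs to families $F_1\supset\dots\supset F_r$ of the decomposition, where $r\le\Lambda$. Let $j_a$ be its band in $F_a$. By (1), $\sum_aj_a\beta\le S$. Every item that contains $i$ is major in some $F_a$, in a band no higher than $j_a$. Therefore
$$\begin{aligned}&\text{the chain has at most }\textstyle\sum_a(j_a+1)\le S/\beta+\Lambda\text{ heads, and}\\&\text{their layers have total size at most }\textstyle\sum_a(j_a+1)\beta\le S+\beta\Lambda .\end{aligned}\tag{4}$$

Call the spans of the heads, and also the whole token tree, *blocks*. Blocks are connected subtrees, and any two are disjoint or nested. The *elements* of a block are its maximal proper sub-blocks and its remaining single nodes.

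Define a new order recursively. In each block, list the elements according to the positions of their roots in the preorder of the token tree. This is a firing order. Indeed, if a node and its parent lie in different elements of a block, then the node is the root of its element, and the root of the other element is one of its ancestors.

*Peak.* Each block is a run of the new order. An item that is open just after $z$ fires has its opener and its closer in the span of the head of its layer. That span therefore contains $z$. The heads whose spans contain $z$ form a chain, so the peak is at most $S+\beta\Lambda$ by (4).

*Runs.* Let $U$ be the union of the subtrees of some consecutive children of a node $v^\bullet$. It is an interval of the preorder. A block that meets $U$ without lying in $U$ must contain $v^\bullet$. By (4), there are at most $S/\beta+\Lambda+1$ such blocks.

In each of them, the elements that lie in $U$ are those whose roots lie in $U$, so they form a single run. Every node of $U$ is in one of these runs: consider the smallest block that contains the node and does not lie in $U$.

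Finally, delay each $u^\circ$ until just before $u^\bullet$. Since $\delta(u^\circ)\ge0$, this does not raise the peak. Reading the tasks backwards gives the required sequential order, with no more runs than before. ∎

**Proof of Theorem 6.2:** *Rounding.* Let $t^*$ be the largest operator time in an optimal plan. Guess the power of two $\tau$ with $t^*\le\tau<2t^*$, and note that $\tau\le2\,OPT^*$. We try all guesses and keep the best outcome.

Discard operators with time above $\tau$. Round times up to multiples of $\tau/n$, and round scratch and result sizes up to multiples of $\varepsilon M/(8n)$. For the optimal plan, rounding adds at most $\tau$ to $D$ and at most $\varepsilon M/4$ to $S$. Each footprint of that plan was at most $M$, and rounding adds at most $M$ to their sum. So it adds $O(\tau M)$ to $V$.

Apply Lemma 6.1 to the rounded optimal plan, with $\beta=\varepsilon M/(4\Lambda)$. Order the children of each task from left to right in the operator tree. We obtain a sequential order with peak at most $(1+\varepsilon/2)M$, in which the subtrees of consecutive siblings occupy at most $k=\lceil7\Lambda/\varepsilon\rceil$ runs.

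*Profiles.* Take a sequential order of a forest of tasks, in which the results of the roots stay resident, and cut it into at most $k$ segments. Its *profile* records the peak memory and the final memory of each segment. We use two operations.

- To combine two forests, interleave their segments. Add to the two numbers of each segment the memory left by the latest preceding segment of the other forest.
- To add a common parent $v$, append a segment with peak $m_v$ and final memory $r_v$.

After either operation, fuse consecutive segments in any way that leaves at most $k$. Each resulting profile is determined by the input profiles, the sizes of $v$ and these choices. It is also the profile of an actual sequential order.

*The dynamic program.* A subplan consists of a forest of complete tasks and a possibly empty part of one more task. Its *signature* consists of a profile of the forest, the critical path of the forest, and the time and scratch of the incomplete task. Its *value* is
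$$W_\Sigma+\frac{\Lambda}{\varepsilon^2}\cdot\frac VM ,$$
counting the work of all its operators and the volume of its complete tasks. We discard signatures with a memory entry above $(1+\varepsilon/2)M$. This leaves $(n/\varepsilon)^{O(k)}$ signatures.

Process the classes bottom-up, and keep one subplan of minimum value for each class and signature. For each alternative, try all signatures of its inputs and all $2^{O(k)}$ interleavings and fusions. When an operator completes a task, the footprint of that task is the final memory of the forest plus its scratch and its result. The new signature and the increase in value thus depend only on the input signatures and the choices made. Keeping only minimum values therefore loses nothing, and the running time is as stated.

In the top class, select the plan that minimizes $D$ plus the value.

*The guarantee.* In the optimal plan, the forest of each subplan is empty, is the whole plan, or consists of the subtrees of consecutive siblings. Take its runs in the order of Lemma 6.1 as its segments. These profiles arise from one another by the two operations, and none of them is discarded. By Lemma 2.1 and the rounding bounds, the selected plan therefore satisfies
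$$D+W_\Sigma+\frac{\Lambda}{\varepsilon^2}\cdot\frac VM=O\big(d+\varepsilon^{-2}\Lambda\big)\cdot OPT^*$$
and
$$S\le(1+\varepsilon/2)M\le(1-\varepsilon/4)(1+\varepsilon)M .$$
Its unrounded parameters are no larger. Theorem 4.1, applied with memory $(1+\varepsilon)M$ and headroom $\varepsilon/4$, gives the schedule. ∎
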